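# Single machine scheduling in dimension three has no PTAS unless NP has subexponential algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the problem of scheduling precedence constrained jobs on one machine so as to minimize the weighted sum of completion times. Ambühl & Mastrolilli, completing work of Correa & Schulz, showed that this is a vertex cover problem, and hence that it is solvable in polynomial time when the precedence order has dimension two. We show that in dimension three it has no polynomial time approximation scheme (PTAS), unless every problem in NP can be solved in deterministic subexponential time. This holds even if all weights equal one and three linear orders realizing the constraints are supplied. The proof constructs a probabilistically checkable proof with a global balance condition, and draws its constraint graph in a book with a constant number of pages. Such a book can be simulated by a three-dimensional order.

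## 1 Introduction

An instance of $1|prec|\sum w_jC_j$ consists of a set $N$ of jobs, with nonnegative integer lengths $p_j$ and weights $w_j$, and a partial order $P$ on $N$. A schedule runs the jobs one after another in an order that extends $P$. Its cost is $\sum_j w_jC_j$, where $C_j$ is the completion time of job $j$. The *dimension* of $P$ is the least number of linear orders whose intersection is $P$. Any family of linear orders with this intersection is a *realizer*.

Finding a cheapest schedule is strongly NP-hard [14, 15], and a long line of work has asked which orders make it easy. Smith [20] solved the case without constraints, and Lawler [14] solved the series-parallel case. Ambühl & Mastrolilli [1] proved a conjecture of Correa & Schulz [7] that turns every instance into a weighted vertex cover instance. The resulting graph is bipartite exactly when the dimension is at most two, so that case is polynomial.

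The same connection gives approximation algorithms in higher dimension. With a realizer of size $d\ge 2$ one obtains the ratio $2-2/d$, and so $4/3$ in dimension three; see Ambühl, Mastrolilli, Mutsanas & Svensson [2]. Ratios obtained by this method need not be close to the truth. For interval orders it gives $3/2$ and the problem is NP-hard [2], yet Sitters [19] found a PTAS.

For unrestricted orders, Ambühl, Mastrolilli & Svensson [3] excluded a PTAS unless NP has randomized subexponential algorithms. Their proof uses the quasi-random PCP of Khot [13]. Bansal & Khot [4] excluded every ratio below 2 under a variant of the Unique Games Conjecture. Recently Bonnet [5] proved that two related problems, minimum bisection and minimum linear arrangement, are NP-hard to approximate within any constant. None of these results applies to orders of dimension three. To our knowledge, it has remained open whether a PTAS survives the step from dimension two to dimension three.

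## 2 Results and Implications

Write $\mathrm{SUBEXP}=\bigcap_{\delta>0}\mathrm{DTIME}(2^{n^\delta})$.

**Theorem 1.** *Unless $\mathrm{NP}\subseteq\mathrm{SUBEXP}$, there is an $\varepsilon>0$ such that $1|prec|\sum w_jC_j$ has no polynomial time $(1+\varepsilon)$-approximation on orders of dimension at most three. This holds even if a realizer of size three is given and all weights equal one.*

The assumption follows from the Exponential Time Hypothesis, and also from the assumption used in [3] for unrestricted orders. Together with [1, 7], the theorem settles the existence of approximation schemes in every dimension.

**Corollary 2.** *Assume $\mathrm{NP}\not\subseteq\mathrm{SUBEXP}$ and fix $d$. The problem has a PTAS on orders of dimension at most $d$ if and only if $d\le2$.*

The last step of our reduction also gives the following. Prot & Bellenguez-Morineau [18] had raised the possibility that the unit weight problem stays polynomial beyond dimension two.

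**Theorem 3.** *The problem is strongly NP-hard on orders of dimension at most three, even with unit weights and a given realizer.*

We show that a three-dimensional order can simulate a balanced cut problem on a graph drawn in a book. The simulation preserves a constant gap when the number of pages is constant and the gap is a constant fraction of the total edge cost. These two requirements pull in opposite directions. Every graph fits into three pages after subdivision (see [8]), but subdivision dilutes the gap. We therefore build a PCP that fits into a book from the start.

Several ingredients come from earlier work. Our line test is adapted from Khot [13]. We prove a sharp form of its soundness: correct proofs are exactly optimal, and the loss is linear in the distance from a codeword. We order the proof by discrete logarithms, using the cyclic structure of punctured Reed–Muller codes [12]. Satisfiability is then verified by one polynomial identity that respects this order. The identity replaces the sum-check protocol [16] by a sum of commutators. Finally, we keep copies of a variable consistent by the expander method of Papadimitriou & Yannakakis [17]. For this we use the monotone expanders of Bourgain & Yehudayoff [6], in the spirit of the replacement product of Dvir & Wigderson [9].

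## 3 Preliminaries

The cost of a schedule equals
$$\sum_j p_jw_j+\sum_{i\text{ before }j}p_iw_j. \tag{1}$$
Distinct points of $\mathbb Z^3$, compared coordinatewise, form an order of dimension at most three. A realizer consists of three lexicographic orders, one starting with each coordinate.

We allow rational data with a common denominator. All numerators and denominators are written in unary, so they count towards running times. "Increasing" means strictly increasing, and $[n]=\{1,\dots,n\}$. The distance between two functions is the fraction of arguments at which they differ.

We use two published theorems.

**Theorem 4 (Friedl & Sudan [10, Theorem 7]).** *There is an absolute constant $c_0$ with the following property. Let $\mathbb F$ be a finite field with $|\mathbb F|\ge c_0D$, and let $f:\mathbb F^m\to\mathbb F$. Suppose that univariate polynomials $g_{x,h}$ of degree at most $D$ satisfy*
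$$\Pr_{x,h,\lambda}[f(x+\lambda h)\ne g_{x,h}(\lambda)]=\delta\le 1/16.$$
*Then $f$ is within distance $2\delta$ of a polynomial of total degree at most $D$.*

**Theorem 5 (Bourgain & Yehudayoff [6]).** *There are absolute constants $d_0$ and $\alpha_0>0$ with the following property. For every sufficiently large $n$, one can construct in time polynomial in $n$ increasing partial maps $\psi_1,\dots,\psi_{d_0}$ from $[n]$ to $[n]$ such that $|\bigcup_j\psi_j(T)|\ge(1+\alpha_0)|T|$ whenever $|T|\le n/2$.*

Our reduction passes through two intermediate problems.

**Test systems.** A test system has a linearly ordered finite set $\Omega$, a set $U$ of even size, and a set $S$ of *seeds*. Each seed $s$ specifies permutations $\pi_{s,1},\dots,\pi_{s,I}$ of $\Omega$. For all $s\in S$, $\omega\in\Omega$, $Q\subseteq[I]\times U$ and $\kappa\in\{\pm1\}$ there is a *reward* $r_{s,\omega}(Q,\kappa)\ge0$. An assignment $A:\Omega\times U\to\{\pm1\}$ collects this reward if
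$$A(\pi_{s,i}(\omega),u)=\kappa\qquad\text{for all }(i,u)\in Q.$$
The *value* of $A$ is the total reward collected at $(s,\omega)$, averaged over $S\times\Omega$. We call $A$ *balanced* if its mean is zero, and write $\mathrm{val}^*$ for the largest value of a balanced assignment.

The system is *$G$-bounded* if $I$, $|U|$ and all rewards are at most $G$, and each $\pi_{s,i}$ comes with a partition of $\Omega$ into at most $G$ pieces on which it is increasing.

**Book instances.** A *page* on the vertex set $[\nu]$ is a matching with no two edges $\{s,t\},\{s',t'\}$ such that $s<s'<t<t'$. A book instance has pages $E_1,\dots,E_K$, edge costs $c_e\ge0$, and vertex costs $h_t$ of either sign. It also has masses $m_t\ge0$ with sum one, and an integer $\Lambda\ge1$. Writing $m(x)=\sum_tm_tx_t$, the problem is
$$\text{[BOOK]}\qquad\min_{x\in\{0,1\}^\nu}\ F(x)=\sum_{e=\{s,t\}}c_e|x_s-x_t|+\sum_th_tx_t+\Lambda\bigl(m(x)-\tfrac12\bigr)^2 .$$
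Its optimum is denoted by $F^*$. The instance is *$G$-bounded* if $K$, $\Lambda$ and $\sum_ec_e+\sum_t|h_t|$ are at most $G$.

## 4 Main Theorem and Proof Overview

Theorem 1 is a consequence of the following quantitative statement.

**Theorem 6.** *For every integer $k\ge1$ there is an $\varepsilon>0$ with the following property. If $1|prec|\sum w_jC_j$ has a polynomial time $(1+\varepsilon)$-approximation on orders given with a realizer of size three, then 3SAT formulas of size $n$ can be decided in deterministic time $2^{O(n^{1/k})}$.*

**Proof overview.** We turn a formula into a test system, the test system into a book instance, and the book instance into a scheduling instance. The next lemma describes the three steps. Only the first takes superpolynomial time.

**Lemma 7.** *Let $1/\eta$ be a positive integer.*

*(a) For every $k$ there are constants $G$ and $\Delta>0$ such that the following holds. From a 3SAT formula of size $n$ one can compute, in time $2^{O(n^{1/k})}$, a $G$-bounded test system and a number $\theta$. If the formula is satisfiable then $\mathrm{val}^*\ge\theta+\Delta$, and otherwise $\mathrm{val}^*\le\theta$.*

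*(b) For fixed $G$ and $\eta$ there is a constant $G'$ such that the following holds. From a $G$-bounded test system one can compute, in polynomial time, a $G'$-bounded book instance and a number $F_0$ with $|F^*-(F_0-\mathrm{val}^*)|\le\eta$.*

*(c) From a $G$-bounded book instance one can compute a scheduling instance with a realizer of size three, and numbers $C_0$ and $Z>0$, such that*
$$C_0+ZF^*\le \mathrm{OPT}\le C_0+Z(F^*+\eta)\qquad\text{and}\qquad \mathrm{OPT}=O(G^{10}\eta^{-2})\,Z .$$
*The running time is polynomial in the input size, $G$ and $1/\eta$.*

*Proof of Theorem 6.* Apply the three parts in turn with a fixed $\eta<\Delta/6$. The scheduling instance has size $2^{O(n^{1/k})}$, and $\mathrm{OPT}\le CZ$ for a constant $C$ depending only on $k$. Put $\varepsilon=\eta/C$. The cost of a $(1+\varepsilon)$-approximate schedule determines $F^*$ to within $2\eta$, and hence $\mathrm{val}^*$ to within $3\eta<\Delta/2$. This decides the formula. ☐

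## 5 Two Algebraic Lemmas

Let $\mathbb F$ be a field whose order $q$ is a power of two. Put $\chi(z)=(-1)^{\mathrm{Tr}_{\mathbb F/\mathbb F_2}(z)}$. Fix integers $D\ge2$ and $R\ge1$, and set $d=4D$ and $U=\mathbb F^R$. Let $X$ be a finite-dimensional vector space over $\mathbb F$. We encode a map $f:X\to U$ by
$$A_f(x,u)=\chi(u\cdot f(x)).$$
A map into $U$ has degree at most $D$ if each of its components does.

The *line test* on $A:X\times U\to\{\pm1\}$ proceeds as follows.

1. Choose uniform $x,h\in X$ and a uniform tuple of distinct $\lambda_1,\dots,\lambda_d\in\mathbb F$. Put $x_i=x+\lambda_ih$.
2. Let $\mathcal C\subseteq U^d$ consist of the vectors $(g(\lambda_i))_i$, where $g:\mathbb F\to U$ has degree at most $D$. Choose $(u_1,\dots,u_d)$ uniformly from $\mathcal C^\perp$.
3. Query $A$ at the positions $y_i=(x_i,u_i)$, and accept if all $d$ answers are equal.

Let $\mathrm{acc}(A)$ be the acceptance probability. Any $D+1$ coordinates of $\mathcal C$ can take arbitrary values, and they determine the codeword. In particular, no nonzero codeword is supported on two coordinates. It follows that the queries are uniform and pairwise independent. If $f$ has degree at most $D$, then $(f(x_i))_i\in\mathcal C$, and so
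$$\prod_{i=1}^dA_f(y_i)=1. \tag{2}$$

**Lemma 8.** *For all $D,R$ and all sufficiently large $q$ there is a $c>0$, independent of $X$, such that the following hold.*

*(i) If $f$ has degree at most $D$ and never takes the value $0\in U$, then $\mathrm{acc}(A_f)=2^{2-d}$.*

*(ii) For every balanced $A$ there are a map $f$ of degree at most $D$ and a sign such that the distance $\rho$ between $A$ and $\pm A_f$ satisfies*
$$\mathrm{acc}(A)\le2^{2-d}-c\rho\qquad\text{and}\qquad\Pr_x[f(x)=0]\le2\rho .$$

*Proof.* The mean of $A_f$ is $\Pr[f(x)=0]$. So the second inequality in (ii) holds for every $f$ and either sign. We prove the rest in three steps.

*Step 1: assignments near an encoding.* Let $f$ have degree at most $D$, and let $\mathcal E$ be the event that the test accepts $A_f$. Fix $x,h,\lambda_1,\dots,\lambda_d$ and an index $i$, and suppose that $f(x_j)\neq0$ for all $j\ne i$. We claim that for every value of $u_i$,
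$$\Pr[\mathcal E\mid u_i]=2^{2-d}. \tag{3}$$

Given $u_i$, the vector $(u_j)_{j\ne i}$ is uniform on a coset of the dual of $\mathcal C$ punctured at $i$. Let $T\subseteq[d]\setminus\{i\}$. The conditional mean of $\prod_{j\in T}A_f(y_j)$ is therefore zero, unless some $g$ of degree at most $D$ has $g(\lambda_j)=f(x_j)$ on $T$ and $g(\lambda_j)=0$ at the other indices $j\neq i$. One of these two index sets has more than $D$ elements. Hence $g$ is either $\lambda\mapsto f(x+\lambda h)$ or zero, and $T$ is either $[d]\setminus\{i\}$ or empty.

The $d-1$ signs are thus uniform subject only to (2). Since $d$ is even, the pattern in which they all equal $A_f(y_i)$ satisfies (2). This proves (3), and with it (i).

Now let a balanced $A$ be at distance $\rho$ from $A_f$. The case of $-A_f$ is the same, since $\mathrm{acc}(A)=\mathrm{acc}(-A)$. Call a position $(x,u)$ *wrong* if $A$ and $A_f$ differ there, and *bad* if it is wrong or $f(x)=0$. At most a $3\rho$ fraction of positions are bad. By pairwise independence, the probability $b$ of two or more bad queries is at most $9d^2\rho^2/2$.

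By (2), the test rejects $A$ if exactly one query is wrong. Hence
$$\mathrm{acc}(A)\le\Pr[\mathcal E]-\Pr[\mathcal E,\ y_1\text{ wrong}]+b .$$
By (3), the first term is at most $2^{2-d}+b$, and the subtracted term is at least $2^{2-d}(\rho-b)$. Thus $\mathrm{acc}(A)\le2^{2-d}(1-\rho)+14d^2\rho^2$. With $\rho_0=2^{-d}/(7d^2)$ we obtain
$$\mathrm{acc}(A)\le2^{2-d}-2^{1-d}\rho\qquad\text{whenever }\rho\le\rho_0. \tag{4}$$

*Step 2: proper subsets of the queries.* From here on, $o(1)$ refers to $q\to\infty$, and implied constants depend only on $D$ and $R$. Put $M_T=\mathbb E\prod_{i\in T}A(y_i)$. Then
$$\mathrm{acc}(A)=2^{1-d}\sum_{|T|\text{ even}}M_T. \tag{5}$$
Expand $A(x,u)=\sum_{\alpha\in U}\hat A_x(\alpha)\chi(u\cdot\alpha)$, so that $\sum_\alpha\hat A_x(\alpha)^2=1$. Averaging over $\mathcal C^\perp$ gives
$$\mathbb E_u\prod_{i\in T}A(y_i)=\sum_{g:\ g(\lambda_j)=0\ \forall j\notin T}\ \prod_{i\in T}\hat A_{x_i}(g(\lambda_i)), \tag{6}$$
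where $g$ always ranges over maps of degree at most $D$. The Cauchy–Schwarz inequality, applied to two disjoint sets of $D+1$ indices, gives
$$\sum_g\prod_{i\in T}|\hat A_{x_i}(g(\lambda_i))|\le1\qquad\text{if }|T|\ge2D+2. \tag{7}$$

Also, for every $\phi:X\to[-1,1]$ and every nonempty $T$,
$$\Bigl|\mathbb E\prod_{i\in T}\phi(x_i)\Bigr|\le|\mathbb E\phi|+q^{-1/2}+2d/q. \tag{8}$$
To see this, pick $i\in T$ and fix $x$, $h$ and all $\lambda_j$ with $j\ne i$. The conditional mean of $\phi(x_i)$ is within $2d/q$ of the average of $\phi$ along the line. That average has mean $\mathbb E\phi$, and its variance is at most $1/q$ by pairwise independence.

Let $T$ be nonempty and different from $[d]$. The term $g=0$ of (6) contributes $o(1)$ to $M_T$. This follows from (8) with $\phi(x)=\hat A_x(0)$, since $A$ is balanced. A nonzero $g$ can occur only if $|T|\ge d-D\ge2D+2$. In that case pick $j\notin T$, and condition on $x,h$ and $(\lambda_i)_{i\in T}$. Each nonzero $g$ vanishes at $\lambda_j$ with probability at most $D/(q-d)$. By (7), all nonzero $g$ together contribute at most $D/(q-d)$ in absolute value. So $M_T=o(1)$, and (5) becomes
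$$\mathrm{acc}(A)=2^{1-d}\bigl(1+M_{[d]}+o(1)\bigr). \tag{9}$$

*Step 3: decoding.* Suppose that $M_{[d]}\ge1-\delta$ for a small $\delta>0$. Let $f_0(x)$ be an $\alpha$ maximizing $|\hat A_x(\alpha)|$. Write $\mu(x)$ for the absolute value of this coefficient and $s(x)$ for its sign.

Let $Y$ be the quantity (6) for $T=[d]$. Applying (7) to $d-1$ indices shows that $|Y|\le\mu(x_i)$ for every $i$. In particular $\mathbb E\mu\ge1-\delta$.

If $(f_0(x_i))_i\notin\mathcal C$, then every $g$ has an index $i$ with $g(\lambda_i)\ne f_0(x_i)$. The corresponding coefficient has absolute value at most $\sqrt{1-\mu(x_i)^2}$. Using (7) again,
$$|Y|\le\sum_i\sqrt{1-\mu(x_i)^2}\le d\sqrt{1-Y^2},$$
so $Y^2\le d^2/(d^2+1)$. Since $Y\le1$ always and $\mathbb EY\ge1-\delta$, the event $(f_0(x_i))_i\notin\mathcal C$ has probability $O(\delta)$.

On each line, fix $\lambda_1,\dots,\lambda_{D+1}$ so as to minimize the conditional probability of this event, and interpolate $f_0$ at those parameters. On average over lines, the interpolant differs from $f_0$ at an $O(\delta)$ fraction of parameters. Theorem 4, applied to each component, gives a map $f$ of degree at most $D$ within distance $O(\delta)$ of $f_0$.

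Consequently $A$ is within distance $O(\delta)$ of $s(x)A_f(x,u)$. By (2), $\mathbb E\prod_is(x_i)\ge1-O(\delta)$. By (8), $|\mathbb Es|\ge1-O(\delta)-o(1)$. So $A$ is within distance $O(\delta)+o(1)$ of $A_f$ or of $-A_f$.

Choose $\delta$ small and then $q$ large, so that this distance is at most $\rho_0$. If $M_{[d]}\ge1-\delta$, then (4) applies. Otherwise (9) gives $\mathrm{acc}(A)\le2^{2-d}-2^{-d}\delta$ for large $q$, and any $f$ will do. In both cases (ii) holds with $c=2^{-d}\delta$. ☐

The second lemma expresses satisfiability using only multiplications and $q$-th powers of the arguments. Let $\mathbb K$ be the extension of $\mathbb F$ of degree $M$, and let $\gamma$ generate $\mathbb K^*$. Regard $X=\mathbb K^{5k}$ as a vector space over $\mathbb F$, and write its points as
$$\omega=(\xi,a,b),\qquad \xi\in\mathbb K^k,\quad a\in\mathbb K^{2k},\quad b=(b',b'')\in\mathbb K^k\times\mathbb K^k .$$
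Polynomials are taken over $\mathbb F$, in $\mathbb F$-coordinates. A form is *multilinear* if it is $\mathbb F$-linear in each of its arguments from $\mathbb K$.

For each $j\in[2k]$, consider the two maps of $X$ that replace $(a_j,b_j)$ by
$$(\gamma a_j,\gamma^{-1}b_j)\qquad\text{and}\qquad(a_j^q,b_j^q),$$
respectively, and fix all other arguments. Both are $\mathbb F$-linear. Let $\mathcal S$ be the list of these $4k$ maps.

**Lemma 9.** *Fix $k$ and $\mathbb F$. Given a 3SAT formula of size $n$, and $M$ with $M^k$ at least a suitable constant times $n$, one can compute in time $2^{O(M)}$ multilinear forms $H(\xi,a)$ and $B(\omega)$ for which the equation*
$$H(\xi,a)\,Y(b')\,Y'(b'')-B(\omega)=\sum_{\sigma\in\mathcal S}\bigl(V_\sigma(\sigma\omega)-V_\sigma(\omega)\bigr) \tag{10}$$
*has the following properties. If the formula is satisfiable, some multilinear $Y,Y',V_\sigma$ make (10) a polynomial identity. If it is not, no polynomials $Y,Y',V_\sigma$ do.*

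*Proof.* Write the formula as $O(n)$ quadratic equations in $O(n)$ unknowns $z_j\in\mathbb F$, including the equations $z_j^2=z_j$. Introduce unknowns $y_j,y'_j$ subject to $y_0y'_0=1$ and $y_jy'_0=y_0y'_j$. Under these conditions, $z_j=y_jy'_0$ satisfies $z_jz_l=y_jy'_l$. So the formula is satisfiable if and only if a bilinear system
$$\sum_{j,l}H_{ijl}\,y_jy'_l=B_i\qquad\text{for all }i \tag{11}$$
has a solution. After padding with zeros, we may index $i,j,l$ by $[M]^k$.

Let $e_1,\dots,e_M$ and $e_1^*,\dots,e_M^*$ be dual bases of $\mathbb K$ for the form $\mathrm{Tr}_{\mathbb K/\mathbb F}(ab)$. For an index tuple $j$, write $e_j$ and $e_j^*$ for the corresponding tuples of basis elements. Define the *contraction* of a multilinear form $W$ on $X$ by
$$(\operatorname{ctr}W)(\xi)=\sum_{j\in[M]^{2k}}W(\xi,e_j^*,e_j).$$
This map is onto the multilinear forms in $\xi$. Choose $B$ with $(\operatorname{ctr}B)(e_i)=B_i$, and define $H$ by $H(e_i,(e_j^*,e_l^*))=H_{ijl}$. If $Y,Y'$ are multilinear with $Y(e_j)=y_j$ and $Y'(e_l)=y'_l$, then (11) says exactly that $\operatorname{ctr}(HYY'-B)=0$.

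We claim that the kernel of $\operatorname{ctr}$ consists of the right-hand sides of (10) with multilinear $V_\sigma$.

Consider first a single pair $(a_j,b_j)$. Every bilinear form in this pair is $\mathrm{Tr}_{\mathbb K/\mathbb F}(a_j\,T(b_j))$ for a unique $\mathbb F$-linear map $T$ of $\mathbb K$. Its contraction is $\operatorname{trace}T$. The two substitutions conjugate $T$ by multiplication by $\gamma$ and by the inverse of $z\mapsto z^q$, respectively. Let $\mathcal L$ be the sum of the images of the two operators "conjugate of $T$ minus $T$".

A map $T'$ is orthogonal to $\mathcal L$ under the nondegenerate pairing $\operatorname{trace}(TT')$ if and only if it commutes with both conjugating maps. Commuting with the first makes $T'$ multiplication by some $z\in\mathbb K$. Commuting with the second gives $z^q=z$, so $z\in\mathbb F$. Thus $\mathcal L^\perp$ is spanned by the identity, and $\mathcal L$ is the space of maps of trace zero.

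The map $\operatorname{ctr}$ is the tensor product of an identity map and $2k$ such traces. Its kernel is the sum of the $2k$ subspaces obtained by restricting one factor to trace zero. This proves the claim, and with it the satisfiable case.

Conversely, suppose that arbitrary polynomials satisfy (10). Every $\sigma$ preserves the degree in each argument, and $H,Y,Y'$ have disjoint arguments. So the multilinear parts of $Y,Y',V_\sigma$ also satisfy (10). By the claim, they give a solution of (11). ☐

## 6 Proof of Lemma 7

*Proof of Lemma 7(a).* Take $D=5k$ and $R=4k+3$. Fix $q\ge12D$ large enough for Lemma 8, and let $c$ be the constant of that lemma. Fix a rational $\beta\in(0,1)$ with
$$2\beta R\,|U|^R(|U|+2)\le c. \tag{12}$$
Apply Lemma 9 with $M=O(n^{1/k})$, taking $M$ large enough that $5kd/q^M\le\beta/8$.

Let $\Omega=(\mathbb K^*)^{5k}$. It is a group under coordinatewise multiplication, and it misses at most a $5k/q^M\le1/2$ fraction of $X$. Order $\mathbb K^*$ as $\gamma^0<\gamma^1<\dots<\gamma^{q^M-2}$, and order $\Omega$ lexicographically.

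A seed is a pair consisting of one seed for each of the following two tests. The rewards of the two tests are added.

*The first test.* Its seeds are the outcomes of steps 1 and 2 of the line test in which all $x_i$ lie in $\Omega$. At $\omega$, it pays $1$ if the values $A(x_i\omega,u_i)$ are all $+1$, and it pays $1$ if they are all $-1$.

For fixed $\omega\in\Omega$, multiplication by $\omega$ is an $\mathbb F$-linear bijection of $X$ that preserves $\Omega$. So this test is the line test conditioned on all $x_i\in\Omega$. For any extension of $A$ to $X\times U$, its value differs from $\mathrm{acc}(A)$ by at most $5kd/q^M\le\beta/8$.

*The second test.* Its seeds are the elements $\tau\in\Omega$. Obtain $\tau'$ from $\tau$ by setting the $b'$-coordinates to $1$, and $\tau''$ by setting the $b''$-coordinates to $1$. At $\omega$, the test reads the $R$ points
$$\omega,\qquad\sigma\omega\ \ (\sigma\in\mathcal S),\qquad\tau'\omega,\qquad\tau''\omega .$$
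Name the $R$ components of an element of $U$ by $0$, $Y$, $Y'$ and $\sigma\in\mathcal S$. A tuple $(\alpha,(\alpha_\sigma)_\sigma,\alpha',\alpha'')$ of *nonzero* elements of $U$, one for each point read, is *valid* at $\omega$ if
$$H(\xi,a)\,\alpha'[Y]\,\alpha''[Y']-B(\omega)=\sum_{\sigma}\bigl(\alpha_\sigma[\sigma]-\alpha[\sigma]\bigr).$$
Every valid tuple carries a reward $\beta$. It is collected if, for each point $x$ read and its element $\tilde\alpha$ of the tuple, $A(x,u)=+1$ for all $u$ with $\chi(u\cdot\tilde\alpha)=1$.

Distinct nonzero elements $\tilde\alpha$ define distinct $\mathbb F_2$-hyperplanes in this way. So if $A(x,\cdot)=A_f(x,\cdot)$ and $f(x)\ne0$, the requirement at $x$ holds exactly when $\tilde\alpha=f(x)$. If $A(x,\cdot)=-A_f(x,\cdot)$, the requirement fails at $u=0$.

*Boundedness.* Every map of $\Omega$ used above is a permutation. It acts separately on the exponent of each coordinate, by
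$$i\longmapsto (\ell i+t)\bmod(q^M-1),\qquad \ell\in\{1,q\}.$$
This map is increasing on each of at most $q+1$ intervals. On a product of such intervals, the whole permutation is lexicographically increasing. So $(q+1)^{5k}$ pieces suffice, and the system is $G$-bounded for a constant $G$. It can be written down in time $2^{O(M)}$.

*Satisfiable formulas.* Take a multilinear solution of (10) and let $f=(1,Y,Y',(V_\sigma)_\sigma)$. This map has degree at most $D$ and never vanishes, so $A_f$ is balanced on $\Omega\times U$. It collects $\beta$ in every run of the second test. By Lemma 8(i),
$$\mathrm{val}^*\ge2^{2-d}+7\beta/8.$$

*Unsatisfiable formulas.* Let $f$ be any map of degree at most $D$. We first show that its values at the points read form a valid tuple with probability at most $1/2$.

The point $\tau\omega$ is independent of $\omega$, so we may condition on it. Then $f(\tau'\omega)[Y]$ is a polynomial in $b'$ alone, and $f(\tau''\omega)[Y']$ is a polynomial in $b''$ alone. The validity equation therefore has the form (10). By Lemma 9, its two sides differ by a nonzero polynomial, whose degree is at most $3D$. By the Schwartz–Zippel bound, this polynomial vanishes on at most a $3D/q$ fraction of $X$. That is at most a $6D/q\le1/2$ fraction of $\Omega$.

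Now let $A$ be balanced, and extend it to a balanced function on $X\times U$. Take $f$, the sign and $\rho$ from Lemma 8(ii). Call a point $x$ *spoiled* if $f(x)=0$ or if $A(x,\cdot)$ differs anywhere from $\pm A_f(x,\cdot)$, with the chosen sign. Spoiled points make up at most a $2(|U|+2)\rho$ fraction of $\Omega$.

If the second test reads no spoiled point, it pays at most $\beta$, and only when the values of $f$ form a valid tuple. In any case it pays at most $\beta|U|^R$. Each point read is uniform in $\Omega$. By (12), the value of the second test is therefore at most $\beta/2+c\rho$. The value of the first test is at most $2^{2-d}-c\rho+\beta/8$. Hence
$$\mathrm{val}^*\le2^{2-d}+5\beta/8.$$
We take $\theta$ to be this bound, and $\Delta=\beta/4$. ☐

*Proof of Lemma 7(b).* Repeat all seeds equally often so that Theorem 5 applies to $S=[|S|]$. Order $\mathcal B=S\times\Omega$ lexicographically, with the seed first. The vertex set consists of a constant number of *blocks*, each a copy of $\mathcal B$. The variable value $1$ stands for $+1$, and $0$ stands for $-1$.

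For each $u\in U$ there is a *main* block. Its vertices $(u,s,\omega)$ have mass $1/(|U||\mathcal B|)$. All other vertices have mass zero. Join $(u,s,\omega)$ to $(u,\psi_j(s),\omega)$ by an edge of cost $\Gamma/(|U||\mathcal B|)$ whenever $\psi_j(s)$ is defined and differs from $s$. The constant $\Gamma$ is chosen below.

For each pair $(Q,\kappa)$ there is an *auxiliary* block. Let $y$ be the variable of its vertex $(s,\omega)$. If $\kappa=+1$, add to the objective
$$\frac{r_{s,\omega}(Q,\kappa)}{|\mathcal B|}\Bigl(-y+\sum_{(i,u)\in Q}y\,\bigl(1-x_{(u,s,\pi_{s,i}(\omega))}\bigr)\Bigr).$$
If $\kappa=-1$, add the same expression with every variable complemented. The minimum of the bracket over $y$ is $-1$ if the condition of the reward holds, and $0$ otherwise. Since $y(1-x)=\frac12(|y-x|+y-x)$, these terms consist of nonnegative edge costs, vertex costs and a constant. Dropping the constant accounts for $F_0$.

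After minimizing over the auxiliary variables, the objective is
$$F_0-\mathrm{val}(x)+(\text{cost of the cut expander edges})+\Lambda\bigl(m(x)-\tfrac12\bigr)^2 .$$
Here $\mathrm{val}(x)$ is the value obtained when each seed $s$ uses its own assignment $x_{(\cdot,s,\cdot)}$. Giving every seed the same optimal balanced assignment shows that $F^*\le F_0-\mathrm{val}^*$.

For the lower bound, note that each main variable is read at no more than $I$ pairs $(s,\omega)$. So changing main variables of total mass $\delta$ changes $\mathrm{val}(x)$ by at most $C\delta$, where $C$ depends only on $G$.

Given any $x$, replace the variables $x_{(u,s,\omega)}$, $s\in S$, by their majority value for each $(u,\omega)$. Let $\delta$ be the mass changed, and let $\zeta=|m(x)-\frac12|$ for the original $x$. By Theorem 5, the expander edges cut by $x$ cost at least $\alpha_0\Gamma\delta$. The majority assignment can be made balanced by changing at most a $\delta+\zeta$ fraction of it. Hence
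$$F(x)\ge F_0-\mathrm{val}^*+(\alpha_0\Gamma-2C)\delta+\Lambda\zeta^2-C\zeta .$$
With integers $\Gamma\ge2C/\alpha_0$ and $\Lambda\ge C^2/(4\eta)$, this is at least $F_0-\mathrm{val}^*-\eta$.

It remains to form the pages. The edges split into a constant number of families, each the graph of an increasing partial map $\psi$ from one block to a block. For expander edges, $\psi$ is $(s,\omega)\mapsto(\psi_j(s),\omega)$. For the other edges, $\psi$ is $(s,\omega)\mapsto(s,\pi_{s,i}(\omega))$, with $\omega$ restricted to the piece of $\pi_{s,i}$ that has a given number.

For each family, add a new block carrying the *reverse* order. Subdivide the edge from $z$ to $\psi(z)$ by the copy of $z$ in the new block, and give both halves the original cost. This leaves the optimum unchanged. Lay out the blocks one after another. The first halves of the edges of a family are now pairwise nested, and so are the second halves (compare [8]). Each family thus gives two pages. The number of pages, the total cost and $\Lambda$ are bounded in terms of $G$ and $\eta$. ☐

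*Proof of Lemma 7(c).* Define
$$\mathrm{sq}(x)=1+m(x)^2+\sum_tm_t^2(1-x_t).$$
Since $|x_s-x_t|=2(x_s\vee x_t)-x_s-x_t$, we have
$$F(x)=\text{const}+\sum_{e=\{s,t\}}c'_e\,(x_s\vee x_t)+\sum_th'_tx_t+\Lambda\,\mathrm{sq}(x), \tag{13}$$
where $c'_e=2c_e$ and $h'_t=h_t-\sum_{e\ni t}c_e-\Lambda m_t+\Lambda m_t^2$. In particular $\sum_ec'_e+\sum_t|h'_t|\le5G$. Throughout, "const" denotes a computable number that depends on neither $x$ nor the schedule.

*The instance.* Put $L=K+2$. For $i\in[L]$ let $\bar w_i=L+1-i$, and let $\bar w=\sum_i\bar w_i$. Let $\bar p_i=1$ for $i\ge2$, and choose $\bar p_1>0$ so that $\bar p=\sum_i\bar p_i$ equals $2\bar w+1$. Let $\Theta=\lceil c_1G^3/\eta\rceil$ for a large absolute constant $c_1$, and put $Z=\Theta^2/\Lambda$.

The jobs are the following points of $\mathbb Z^3$, ordered coordinatewise. In the last two rows, $e=\{s,t\}\in E_i$ with $s<t$.

| job | point | length | weight |
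|---|---|---|---|
| $z_i$, $i\in[L]$ | $(0,-\nu-1,\,i\nu)$ | $Z\bar p_i$ | $Z\bar w_i$ |
| $v_t$, $t\in[\nu]$ | $(t,-t,\,0)$ | see (14) | see (14) |
| $y_t$, $t\in[\nu]$ | $(t,-t,\,\nu)$ | $0$ | $\Theta m_t$ |
| $a_e$ | $(s,-t,\,i\nu+t-s)$ | $c'_e$ | $c'_e\bar w_{i+2}$ |
| $b_{e,r}$, $r\in e$ | $(r,-r,\,i\nu+t-s)$ | $0$ | $c'_e$ |

The jobs $z_i$ form a chain, and we call all other jobs *small*. No small job is a predecessor of a chain job. The *slot* of a small job in a schedule is the number of chain jobs that run before it. The chain forces $y_t$ into a slot at least $1$, and the jobs of page $i$ into slots at least $i$. It imposes nothing else. We call these lower bounds the *base slots*.

The *followers* of $v_t$ are $y_t$ and the jobs $b_{e,t}$. They are exactly the successors of $v_t$, and together with $v_t$ they form the *group* of $t$. Let $W_t$ be their total weight, and put
$$g_t=\sum_{j\text{ a follower of }v_t}w_j\,(L-\text{base slot of }j),\qquad r_t=W_t+|h'_t|.$$
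We set
$$p(v_t)=2r_t,\qquad w(v_t)=\frac{2r_t\bar w-h'_t-g_t}{\bar p}. \tag{14}$$
Since $0\le g_t\le\bar wW_t$, we have $0\le w(v_t)\le r_t$. Therefore
$$p(v_t)\ge w(v_t)+W_t. \tag{15}$$

*Canonical schedules.* Given $x\in\{0,1\}^\nu$, assign slots as follows.

- If $x_t=1$, put $v_t$ in slot $0$ and its followers in their base slots.
- If $x_t=0$, put the whole group of $t$ in slot $L$.
- For $e=\{s,t\}\in E_i$, put $a_e$ in slot $i$ if $x_s\vee x_t=1$, and in slot $i+1$ otherwise.

We check that these slots respect the order. The base slots are respected. All successors of a group member lie in the same group, and within a group the slots do not decrease with the third coordinate.

Consider $a_e$ with $e=\{s,t\}\in E_i$ and $s<t$. Its successors on later pages have slots at least $i+1$, as required. A successor on page $i$ belongs to an edge $e'$ whose ends are at distance at least $t-s$, and one of these ends lies in $[s,t]$. If $e'\neq e$, that end lies strictly between $s$ and $t$. Then $e'$ is nested inside $e$, so its ends are too close. Hence the only successors of $a_e$ on page $i$ are $b_{e,s}$ and $b_{e,t}$, and their slots are at least that of $a_e$.

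Order each slot by a linear extension. Slot $L$ contains only whole groups, and there we run one group after another. This gives a feasible schedule, which we call the *canonical schedule* of $x$.

*Interaction with the chain.* By (1), the cost of any feasible schedule is
$$\text{const}+Z\Phi+\Psi .$$
Here $\Psi$ is the expression (1) restricted to the small jobs. If $\ell_j$ is the slot of job $j$, then
$$\Phi=\sum_{j\text{ small}}\phi_j(\ell_j),\qquad\phi_j(\ell)=\sum_{i\le\ell}(w_j\bar p_i-p_j\bar w_i).$$

For $e\in E_i$ we have $\phi_{a_e}(i)=\phi_{a_e}(i+1)+c'_e$, and $\phi_{a_e}$ is nondecreasing from $i+1$ on. For a follower $j$, each step from a slot $\ell\ge1$ to the next adds $w_j$. Moving the group of $t$ from its canonical slots for $x_t=1$ to slot $L$ therefore adds
$$w(v_t)\bar p-p(v_t)\bar w+g_t=-h'_t.$$
So the canonical schedule of $x$ has $\Phi=\Phi(x)$, where
$$\Phi(x)=\text{const}+\sum_{e=\{s,t\}}c'_e\,(x_s\vee x_t)+\sum_th'_tx_t. \tag{16}$$

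Now take any feasible schedule, and let $x_t=1$ exactly when $v_t$ is in slot $0$. We show that $\Phi\ge\Phi(x)$.

If $v_t$ is in a slot $\ell\ge1$, its followers are in slots at least $\ell$. So the group contributes at least what it would if it were entirely in slot $\ell$. By (15), moving a whole group from a slot $\ell\ge1$ to the next does not increase its contribution. The group thus contributes at least its canonical amount. The same holds when $x_t=1$, because followers cannot be placed before their base slots.

A job $a_e$ with $e\in E_i$ contributes less than its canonical amount only if $x_r=1$ for some $r\in e$ and $a_e$ is in a slot after $i$. It then saves at most $c'_e$. But $b_{e,r}$ is then also in a slot after $i$, and pays at least $c'_e$ extra. Different edges use different jobs $b_{e,r}$, so $\Phi\ge\Phi(x)$.

*Interaction among small jobs.* Split every small length and weight into a part proportional to $\Theta$ and a remainder. The proportional parts are
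$$2\Theta m_t\ \text{ in }p(v_t),\qquad\kappa_0\Theta m_t\ \text{ in }w(v_t),\qquad\Theta m_t\ \text{ in }w(y_t),$$
where $\kappa_0=(2\bar w-L+1)/\bar p\in[0,1]$. The remainders are nonnegative, by the estimate following (14) with $y_t$ left out. They sum to $O(G^2)$.

The proportional parts of the jobs $v_t$ all have the same ratio of weight to length. So their mutual contribution to (1) does not depend on the schedule. Hence
$$\Psi=\text{const}+2\Theta^2\sum_{v_s\text{ before }y_t}m_sm_t+\mathrm{err},$$
where $0\le\mathrm{err}=O(\Theta G^2+G^4)$. For large $c_1$ we have $\mathrm{err}\le\eta Z$.

If $x_s=1$, then $v_s$ runs before every $y_t$. If $x_s=x_t=0$ and $s\ne t$, then the earlier of $v_s,v_t$ runs before both $y_s$ and $y_t$. Also, $v_t$ always runs before $y_t$. Therefore
$$2\sum_{v_s\text{ before }y_t}m_sm_t\ \ge\ 2m(x)+(1-m(x))^2+\sum_tm_t^2(1-x_t)\ =\ \mathrm{sq}(x). \tag{17}$$
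In the canonical schedule no other pairs occur, so equality holds.

*Conclusion.* Combine (13), (16) and (17), using $\Theta^2=Z\Lambda$. There is a computable $C_0$ such that every schedule costs at least $C_0+ZF(x)$ for its vector $x$. The canonical schedule of any $x$ costs at most $C_0+Z(F(x)+\eta)$. This proves the first pair of inequalities.

Since $Z\ge\Theta$, the total length and the total weight are both $O(G^2Z)$. Since $Z\le\Theta^2$, we get $\mathrm{OPT}=O(G^4Z^2)=O(G^{10}\eta^{-2})Z$. Finally, clear denominators in the lengths and weights, and rescale $C_0$ and $Z$ by the same factor as the costs. ☐

## 7 Unit Weights and Exact Solutions

The instances of Lemma 7(c) are written in unary and have $\mathrm{OPT}\ge1$. They can be given unit weights by a standard transformation.

First replace each $w_j$ by $w'_j=\Gamma w_j+1$, for an integer $\Gamma$. A schedule of cost $C$ then has cost between $\Gamma C$ and $\Gamma C+|N|\sum_jp_j$.

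Next replace job $j$ by a chain of $w'_j$ jobs of weight one. The first has length $p_j$, and the others have length zero. Making this substitution in each linear order gives a realizer of size three. In any schedule, the added jobs of length zero can be moved directly behind the first job of their chain without increasing the cost. So the second step preserves the optimum.

*Proof of Theorem 1.* If $\mathrm{NP}\not\subseteq\mathrm{SUBEXP}$, then there is a $k$ for which 3SAT has no deterministic $2^{O(n^{1/k})}$ time algorithm. Let $\varepsilon_k$ be the constant of Theorem 6, and choose $\varepsilon>0$ with $(1+\varepsilon)^2\le1+\varepsilon_k$. Apply the transformation with $\Gamma=\lceil|N|\sum_jp_j/\varepsilon\rceil$ to the instances built in the proof of Theorem 6. A $(1+\varepsilon)$-approximate schedule for the new instance gives a $(1+\varepsilon)^2$-approximate schedule for the old one. This would decide 3SAT in time $2^{O(n^{1/k})}$. ☐

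*Proof of Theorem 3.* We reduce from minimum bisection, which is NP-hard [11]. Given a graph with an even number $\nu$ of vertices, put every edge on its own page. Take $c_e=1$, $h_t=0$, $m_t=1/\nu$ and $\Lambda=\nu^4$. An unbalanced vector costs at least $\nu^2$, so $F^*$ is the size of a minimum bisection.

Lemma 7(c) with $\eta=1/2$ produces, in polynomial time, an instance written in unary whose optimum determines $F^*$. The transformation above, with $\Gamma=1+|N|\sum_jp_j$, gives unit weights and lets us recover that optimum exactly. ☐

## 8 Open Problems

It would be interesting to prove Theorem 1 assuming only $\mathrm P\ne\mathrm{NP}$. By parts (b) and (c) of Lemma 7, a polynomial time construction of the test systems in part (a) would suffice.

The constant $\varepsilon$ that we obtain is very small, and the best ratio achievable in dimension three remains to be found. One may also ask whether a PTAS exists when the fractional dimension is bounded by a constant slightly larger than two.
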